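# A short convergence proof for gradient methods with selection technique for the multiple-sets split feasibility problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of strong convergence for the anchored gradient method of Yao, Postolache and Zhu for the consistent multiple-sets split feasibility problem in Hilbert spaces. The proof combines a descent estimate, a penalty inequality and one norm identity. It needs no boundedness argument, no subsequence of the iterates and no auxiliary lemma on real sequences. The original weak and strong convergence theorems can fail when the linear operator has norm greater than one. We prove both as stated when the norm is at most one. For an arbitrary bounded operator, we prove them with the original stepsize under a sharp bound on the relaxation parameters, and with a corrected stepsize on the whole original parameter range.

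**KEYWORDS** Multiple-sets split feasibility problem; gradient method; Halpern iteration; penalty function; strong convergence

**MATHEMATICS SUBJECT CLASSIFICATIONS** 47J25; 65J15; 90C25

## 1. Introduction

Split feasibility problems model inverse problems with constraints on both the unknown and its image under a linear map. They were introduced in [1] and extended to several sets in [2], with applications to image reconstruction and radiation therapy.

Let $A\colon H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C_1,\dots,C_s\subset H_1$ and $Q_1,\dots,Q_t\subset H_2$ be closed and convex. The multiple-sets split feasibility problem (MSSFP) asks for a point of

$$
\Omega=\Big\{x\in\bigcap_{i=1}^s C_i:\ Ax\in\bigcap_{j=1}^t Q_j\Big\}. \tag{1}
$$

We assume throughout that $\Omega\ne\emptyset$. This closed convex set is the zero set of the residual

$$
r(x)=\Big(\max_{i}\|x-P_{C_i}x\|^2+\max_{j}\|Ax-P_{Q_j}Ax\|^2\Big)^{1/2}, \tag{2}
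$$

where $P$ denotes the metric projection.

Yao, Postolache and Zhu [3] proposed a gradient step that uses only the two sets attaining the maxima in (2). They stated a weak convergence theorem for this method. They also stated a strong convergence theorem for its Halpern [4] modification, which is their principal result.

Both statements need a correction. In passing from inequality (13) to inequality (15) of [3], the norm of a vector $q\in H_2$ is replaced by $\|A^*q\|$. This is justified when $\|A\|\le1$, but for $\|A\|>1$ both algorithms can diverge (Example 3.1). We therefore treat two stepsizes at once.

- For the original stepsize, the upper bound $4$ on the relaxation parameters becomes $4/\max\{1,\|A\|^2\}$. When $\|A\|\le1$, this gives the theorems of [3] unchanged.
- For the stepsize with $\|q\|$ in place of $\|A^*q\|$, the theorems hold for every $A$ under the original hypotheses. This is Polyak's stepsize [5] for $r^2/2$. Stepsizes of this kind are well known for split problems [6,7].

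The difficulty in the strong convergence theorem is that the distance from the iterates to the limit need not decrease. The usual proofs first establish boundedness and then select a subsequence on which the residual vanishes. They identify its weak cluster points, apply the variational characterization of the projection, and conclude with a lemma on real sequences such as Xu's [8]. The subsequence comes from Maingé's lemma [9], from the related lemmas in [10,11], or, in [3], from showing that a certain upper limit is finite. The recent finite-dimensional treatment of Barros, Guigues, Behling and Santos [12, Lemma 3.1 and Theorem 3.3] starts from a descent inequality close to ours and also relies on a subsequence lemma.

The purpose of this paper is to dispense with these steps. We measure the residual after the gradient step, at the point $u_n$ that is averaged with the anchor $u$. We also keep the negative term in the identity for the squared norm of a convex combination. Together these produce the expression

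$$
\|u_n-u\|^2+K\,r(u_n)^2,
$$

with $K$ as large as we please. For large $K$ this penalized distance is almost at least $\operatorname{dist}(u,\Omega)^2$, wherever $u_n$ lies. Strong convergence follows at once.

The ingredients are classical. Lemma 2.1 is the convergence of optimal values in the exterior penalty method. Penalty gaps appear as error terms in [13,14], there under summability assumptions. The link between anchoring and Tikhonov regularization is also well known; see [15] for a recent account. Our contribution is the direct proof obtained by combining these ingredients, which we have not found in the literature. Weak convergence is included for completeness and uses Opial's argument [16].

## 2. Preliminaries

We use three textbook facts about a real Hilbert space $H$; see [17]. First, if $C\subset H$ is nonempty, closed and convex, then $\langle x-P_Cx,\,P_Cx-z\rangle\ge0$ for $x\in H$ and $z\in C$. Equivalently,

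$$
\langle x-P_Cx,\,x-z\rangle\ge\|x-P_Cx\|^2. \tag{3}
$$

Second, for $x,y,z\in H$ and $\alpha\in[0,1]$,

$$
\|\alpha x+(1-\alpha)y-z\|^2=\alpha\|x-z\|^2+(1-\alpha)\|y-z\|^2-\alpha(1-\alpha)\|x-y\|^2. \tag{4}
$$

Third, bounded sequences have weakly convergent subsequences, and continuous convex functions are weakly lower semicontinuous. In particular, a continuous convex function attains its minimum on every closed ball.

The residual $r(x)$ is the Euclidean norm of the pair

$$
\big(\max_i\operatorname{dist}(x,C_i),\ \max_j\operatorname{dist}(Ax,Q_j)\big).
$$

The two entries are nonnegative, convex, and Lipschitz with constants $1$ and $\|A\|$. Hence $r$ is convex and $L$-Lipschitz, where $L=\sqrt{1+\|A\|^2}$.

**Lemma 2.1:** *Let $u\in H_1$, $d=\operatorname{dist}(u,\Omega)$ and $\varepsilon>0$. There is $K\ge0$ such that*

$$
\|x-u\|^2+K\,r(x)^2\ge d^2-\varepsilon\qquad\text{for all }x\in H_1. \tag{5}
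$$

**Proof:** Outside $B=\{x:\|x-u\|^2\le d^2-\varepsilon\}$, any $K\ge0$ will do. If $B$ is nonempty, it is a closed ball disjoint from $\Omega$, so $m=\min_B r>0$. Take $K=d^2/m^2$. ∎

## 3. Main results

We begin with the basic method.

**Algorithm 3.1:** Fix $x_1\in H_1$. Given $x_n$, select indices $i_n$ and $j_n$ attaining the two maxima in (2) at $x=x_n$, and put

$$
p_n=x_n-P_{C_{i_n}}x_n,\qquad q_n=Ax_n-P_{Q_{j_n}}Ax_n,\qquad v_n=p_n+A^*q_n.
$$

If $v_n=0$, let $u_n=x_n$. Otherwise let $u_n=x_n-\tau_nv_n$, where $\lambda_n>0$ and $\tau_n$ is given by one of the following rules, the same for all $n$:

$$
\text{(a)}\quad\tau_n=\lambda_n\frac{\|p_n\|^2+\|A^*q_n\|^2}{2\|v_n\|^2},
\qquad\qquad
\text{(b)}\quad\tau_n=\lambda_n\frac{\|p_n\|^2+\|q_n\|^2}{2\|v_n\|^2}.
$$

Set $x_{n+1}=u_n$.

Rule (a) is the rule of [3], and rule (b) is the corrected one. Our hypothesis on the relaxation parameters is

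$$
0<\liminf_{n\to\infty}\lambda_n\le\limsup_{n\to\infty}\lambda_n<\frac4M,
\qquad
M=\begin{cases}\max\{1,\|A\|^2\}&\text{under (a)},\\ 1&\text{under (b)}.\end{cases} \tag{6}
$$

**Remark 3.1:** The algorithms in [3] stop when $v_n=0$, and the theorems there concern runs that never stop. Our convention leaves those runs unchanged.

The next lemma uses only the construction of $u_n$ from $x_n$. It therefore applies to both algorithms of this section.

**Lemma 3.1:** *Under (6), there are $c>0$ and $N\ge1$ such that*

$$
\|u_n-z\|^2\le\|x_n-z\|^2-c\,r(u_n)^2\qquad\text{for all }n\ge N,\ z\in\Omega. \tag{7}
$$

**Proof:** Write $r_n=r(x_n)$, so that $r_n^2=\|p_n\|^2+\|q_n\|^2$. By (3),

$$
\langle v_n,x_n-z\rangle=\langle p_n,x_n-z\rangle+\langle q_n,Ax_n-Az\rangle\ge r_n^2. \tag{8}
$$

If $v_n=0$, then $u_n=x_n$ and $r_n=0$, so (7) holds. Consider the indices with $v_n\ne0$.

Since $\|v_n\|^2\le2(\|p_n\|^2+\|A^*q_n\|^2)$ and $\|v_n\|^2\le L^2r_n^2$, either rule gives $\tau_n\ge\lambda_n/(4L^2)$. Either rule also gives $\tau_n\|v_n\|^2\le\frac12\lambda_nMr_n^2$. By (6), there are $a>0$ and $N$ such that

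$$
\tau_n\ge a\qquad\text{and}\qquad\tau_n\|v_n\|^2\le(2-a)r_n^2\qquad(n\ge N). \tag{9}
$$

For these $n$, it follows from (8), (9) and the Lipschitz continuity of $r$ that

$$
\begin{aligned}
\|u_n-z\|^2&\le\|x_n-z\|^2-2\tau_nr_n^2+\tau_n^2\|v_n\|^2\le\|x_n-z\|^2-a\tau_nr_n^2,\\
r(u_n)^2&\le2r_n^2+2L^2\tau_n^2\|v_n\|^2\le(2/a+4L^2)\,\tau_nr_n^2.
\end{aligned}
$$

Thus (7) holds with $c=a/(2/a+4L^2)$. ∎

**Theorem 3.1:** *Under (6), the sequence $\{x_n\}$ of Algorithm 3.1 converges weakly to a point of $\Omega$.*

**Proof:** Here $u_n=x_{n+1}$. By (7), $\|x_n-z\|$ is eventually nonincreasing for every $z\in\Omega$, and $r(x_n)\to0$. So $\{x_n\}$ is bounded, and its weak cluster points lie in $\Omega$ by the weak lower semicontinuity of $r$. If $w$ and $w'$ are two such points, then

$$
2\langle x_n,w-w'\rangle=\|x_n-w'\|^2-\|x_n-w\|^2+\|w\|^2-\|w'\|^2
$$

converges. Hence $\langle w,w-w'\rangle=\langle w',w-w'\rangle$, that is, $w=w'$. ∎

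We now turn to the anchored method and the main theorem.

**Algorithm 3.2:** Fix $u,x_1\in H_1$ and $\{\alpha_n\}\subset(0,1)$. Given $x_n$, compute $u_n$ as in Algorithm 3.1 and set

$$
x_{n+1}=\alpha_nu+(1-\alpha_n)u_n.
$$

**Theorem 3.2:** *Assume (6), $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Then the sequence $\{x_n\}$ of Algorithm 3.2 converges strongly to $z=P_\Omega u$.*

**Proof:** Put $d=\|u-z\|$ and $\theta_n=\|x_n-z\|^2$. Fix $\varepsilon>0$ and take $K$ from Lemma 2.1. Choose $n_0\ge N$ such that $\alpha_nK\le c$ and $\alpha_nd^2\le\varepsilon$ for $n\ge n_0$. For these $n$, applying (4), (7) and (5) in turn gives

$$
\begin{aligned}
\theta_{n+1}&=\alpha_nd^2+(1-\alpha_n)\|u_n-z\|^2-\alpha_n(1-\alpha_n)\|u_n-u\|^2\\
&\le\alpha_nd^2+(1-\alpha_n)\theta_n-\alpha_n(1-\alpha_n)\big[\|u_n-u\|^2+K\,r(u_n)^2\big]\\
&\le\alpha_nd^2+(1-\alpha_n)\theta_n-\alpha_n(1-\alpha_n)(d^2-\varepsilon)\\
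&\le(1-\alpha_n)\theta_n+2\varepsilon\alpha_n.
\end{aligned}
$$

Hence $\theta_{n+1}-2\varepsilon\le(1-\alpha_n)(\theta_n-2\varepsilon)$, and so

$$
\theta_{n+1}\le2\varepsilon+\theta_{n_0}\prod_{k=n_0}^n(1-\alpha_k). \tag{10}
$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. Since $\varepsilon$ is arbitrary, $\theta_n\to0$. ∎

Finally, we show that the factor $M$ in (6) is needed under rule (a).

**Example 3.1:** Take $H_1=H_2=\mathbb R$, $s=t=1$, $C_1=\mathbb R$, $Q_1=\{0\}$ and $Ax=\kappa x$ with $\kappa>1$. Then $\Omega=\{0\}$. Let $x_1=1$, $u=0$ and $\lambda_n\equiv\lambda\in(4/\kappa^2,4)$. Whenever $x_n\ne0$, we have $p_n=0$ and $v_n=A^*q_n=\kappa^2x_n\ne0$. Rule (a) then gives $\tau_n=\lambda/2$ and

$$
u_n=\Big(1-\frac{\lambda\kappa^2}{2}\Big)x_n,\qquad\Big|1-\frac{\lambda\kappa^2}{2}\Big|>1.
$$

For instance, $\kappa=\lambda=2$ gives $u_n=-3x_n$. Thus $v_n$ never vanishes and $|x_n|\to\infty$, both in Algorithm 3.1 and in Algorithm 3.2 with $\alpha_n\to0$.

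These data are admissible in Theorems 3.1 and 3.2 of [3], so those statements are false without a further restriction. The example also shows that, for each value of $\|A\|>1$, the bound $4/M$ under rule (a) cannot be increased.

## 4. Concluding remarks

We have proved the two convergence theorems of [3] as stated for $\|A\|\le1$. For arbitrary $A$, they hold with the original stepsize under the sharp bound (6), and with the corrected stepsize on the original parameter range. The strong convergence proof consists of Lemma 2.1, Lemma 3.1 and a four-line estimate. Weak compactness enters it only once, to show that $r$ has a positive minimum on a fixed ball that misses $\Omega$.

The argument also gives uniformity. If all $\lambda_n$ lie in a compact subinterval of $(0,4/M)$, we may take $N=1$, and then (4) and (7) give $\theta_n\le\max\{\theta_1,d^2\}$. The index $n_0$ in (10) does not depend on the iterates. So in this case, for fixed $u$ and $\{\alpha_n\}$, the convergence in Theorem 3.2 is uniform over bounded sets of starting points and over all admissible selections of $i_n$ and $j_n$.

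## References

[1] Censor Y, Elfving T. A multiprojection algorithm using Bregman projections in a product space. Numer Algorithms. 1994;8:221–239.

[2] Censor Y, Elfving T, Kopf N, et al. The multiple-sets split feasibility problem and its applications for inverse problems. Inverse Probl. 2005;21:2071–2084.

[3] Yao Y, Postolache M, Zhu Z. Gradient methods with selection technique for the multiple-sets split feasibility problem. Optimization. 2019. doi:10.1080/02331934.2019.1602772.

[4] Halpern B. Fixed points of nonexpanding maps. Bull Amer Math Soc. 1967;73:957–961.

[5] Polyak BT. Minimization of unsmooth functionals. USSR Comput Math Math Phys. 1969;9:14–29.

[6] Wang F. Polyak's gradient method for split feasibility problem constrained by level sets. Numer Algorithms. 2018;77:925–938.

[7] Wang F, Xu HK. Weak and strong convergence of two algorithms for the split fixed point problem. Numer Math Theory Methods Appl. 2018;11:770–781.

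[8] Xu HK. Iterative algorithms for nonlinear operators. J London Math Soc. 2002;66:240–256.

[9] Maingé PE. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. 2008;16:899–912.

[10] Saejung S, Yotkaew P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. 2012;75:742–750.

[11] He S, Yang C. Solving the variational inequality problem defined on intersection of finite level sets. Abstr Appl Anal. 2013;2013:942315.

[12] Barros P, Guigues V, Behling R, Santos LR. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. 2026. arXiv:2601.14451.

[13] Attouch H, Czarnecki MO. Asymptotic behavior of coupled dynamical systems with multiscale aspects. J Differential Equations. 2010;248:1315–1344.

[14] Banert S, Boţ RI. Backward penalty schemes for monotone inclusion problems. 2014. arXiv:1407.0258.

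[15] Chen Z. A unifying view of anchoring via operator-side Tikhonov regularization. 2026. arXiv:2605.30905.

[16] Opial Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull Amer Math Soc. 1967;73:591–597.

[17] Bauschke HH, Combettes PL. Convex analysis and monotone operator theory in Hilbert spaces. 2nd ed. Cham: Springer; 2017.
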